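# Interpolatory Optimality Conditions for Parametric Linear Time-invariant Systems with Coalescing or Marginal Poles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mlinarić, Benner, and Gugercin derived interpolatory conditions for an $\mathcal H_2\otimes\mathcal L_2$-optimal reduced model that is assumed to exist, to be diagonal, and to be uniformly stable. We study what holds without these assumptions, for complex reduced models on compact parameter sets. For nondegenerate coefficient functions, an optimal model exists in the closure of the diagonal models, and each of its stable poles carries the full number of interpolation conditions, even if several poles have merged. We also give conditions for non-diagonal models. They allow simple imaginary eigenvalues on a null set of parameters if the full model decays exponentially. For affine reduced dynamics with constant input and output matrices, on a convex body $Q\subset\mathbb R^d$ with Lebesgue measure, we determine exactly when the stability assumption is superfluous. Optimal models of all exponentially stable systems are uniformly stable Hermite interpolants if and only if $\int_Q a^{-2}=\infty$ for every affine $a$ with $\min_Q a=0$. This holds for every $Q$ if $d\le2$, for ellipsoids but no polytope if $d=3$, and for no $Q$ if $d\ge4$.

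## 1 Introduction

Let a full-order model (FOM) with $n_{\rm i}$ inputs and $n_{\rm o}$ outputs be given by
$$E(q)\dot{\mathbf x}=A(q)\mathbf x+B(q)\mathbf u,\qquad \mathbf y=C(q)\mathbf x,\qquad q\in Q\subset\mathbb R^d,$$
or, more generally, by a transfer function $H(s,q)$ that need not be rational. We look for a reduced-order model (ROM) of order $r$,
$$\hat H(s,q)=\hat C(q)\big(sI-\hat A(q)\big)^{-1}\hat B(q),$$
with the separable structure
$$\hat A(q)=\sum_i\alpha_i(q)\hat A_i,\qquad \hat B(q)=\sum_j\beta_j(q)\hat B_j,\qquad \hat C(q)=\sum_k\gamma_k(q)\hat C_k .$$
The scalar functions are prescribed. For a measure $\nu$ on $Q$, the matrices should minimize
$$\|H-\hat H\|_{\mathcal H_2\otimes\mathcal L_2}^2=\int_Q\|H(\cdot,q)-\hat H(\cdot,q)\|_{\mathcal H_2}^2\,d\nu(q).$$
The ROM is *diagonal* if all $\hat A_i$ are diagonal. It is *uniformly stable* if $\hat A(q)$ is Hurwitz for all $q\in Q$.

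Without parameters, an optimal ROM exists and is stable [Bar86]. It is a bitangential Hermite interpolant at its reflected poles [ML67, GAB08], and no conditions are lost at multiple poles [Wal60, VGA10]. Recent work counts the solutions of these conditions [LKD26] and extends the conditions to reproducing kernel spaces in one variable [DAKV26].

With parameters, interpolatory conditions were first found for fixed poles [BBBG11, Gri18, MG23]. Hund et al. [HMMS22] gave matrix-equation conditions for uniformly stable ROMs. The closest work is that of Mlinarić, Benner, and Gugercin [MBG24]. They obtained integral interpolation conditions for diagonal ROMs with moving poles. For one affine parameter and a diagonal FOM, they turned these into Hermite interpolation of a modified function $G$ of two variables.

The results of [MBG24] start from a minimizer that is diagonal and uniformly stable. The best error need not be attained by such a model, because poles can merge or touch the imaginary axis at finite cost. We prove the following.

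1. Suppose no nontrivial combination of the $\alpha_i$ vanishes on a set of positive measure. Then every $H$ has an optimal model in the closure of the diagonal ROMs. A stable pole formed by $m$ merging poles carries as many independent conditions as $m$ generic poles do (Theorem 3.3).
2. The integral conditions extend to non-diagonal ROMs that are stable for almost every $q$ and have only simple imaginary eigenvalues, provided the FOM decays exponentially. Only the Hermite condition acquires a multiplier term (Theorem 4.1).
3. Let $\hat A$ be affine, $\hat B$ and $\hat C$ constant, $Q$ a convex body, and $\nu$ comparable to Lebesgue measure. For $d\le2$ and any exponentially stable FOM, every optimal model in this closure with nonzero error is a uniformly stable ROM satisfying $r(n_{\rm i}+n_{\rm o}+d)$ independent Hermite conditions. In every dimension, we characterize the sets $Q$ for which this is true (Theorems 5.3 and 6.1). It is false on the cube $[0,1]^3$, for every $r$ and for an open set of FOMs.

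Section 2 fixes the setting. Sections 3 and 4 treat general coefficient functions, and Section 5 treats affine dynamics. Section 6 shows that merged and marginal poles do occur, and Section 7 concludes.

## 2 Background

As in [HMMS22], $Q$ is compact, $\nu\neq0$ is a finite Borel measure, and $\alpha_i,\beta_j,\gamma_k$ are real and continuous. (The general theorem of [MBG24] also permits measurable data.) We assume that the constant $1$ lies in the span of the $\alpha_i$. As in the diagonal theory of [MBG24], the reduced matrices are complex.

Let $h$ and $\hat h$ be the impulse responses. By Plancherel's theorem, the error is $\|h-\hat h\|$ in
$$\mathcal L=L^2\big((0,\infty)\times Q,\;dt\,d\nu;\;\mathbb C^{n_{\rm o}\times n_{\rm i}}\big),\qquad \langle f,g\rangle=\iint\operatorname{tr}(g^*f)\,dt\,d\nu .$$
We write $\mathcal L_\varepsilon$ for the space with norm $\|e^{-\varepsilon t}f\|$. The FOM is *exponentially stable* if $e^{\delta t}h\in\mathcal L$ for some $\delta>0$. This covers every finite-dimensional FOM that is continuous in $q$, has invertible $E(q)$, and is uniformly stable.

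A *pole* is a complex vector $\lambda$, identified with the function $\lambda(q)=\lambda\cdot\alpha(q)$. It is *stable* if $\max_Q\operatorname{Re}\lambda<0$ and *marginal* if this maximum is $0$. A diagonal ROM of order $m$ has the impulse response
$$\Phi(z,w)=\sum_{\ell=1}^m c_\ell(q)b_\ell(q)^*e^{t\lambda_\ell(q)}. \tag{2.1}$$
Here $c_\ell$ and $b_\ell^*$ are the columns of $\hat C$ and the rows of $\hat B$, the vector $z$ collects the poles, and $w$ collects the entries of the $\hat B_j$ and $\hat C_k$.

Let $\mathcal D_m$ be the set of functions (2.1) with stable poles. Let $\mathcal M_m$ be its closure in $\mathcal L$, with $\mathcal M_0=\{0\}$. The error has the same infimum on both sets. Both are invariant under *damping*, $f\mapsto e^{-\varepsilon t}f$. Local minimizers on $\mathcal M_r$ refer to the norm topology.

**Theorem 2.1** ([MBG24, Theorem 3.2]). *Let a uniformly stable diagonal ROM be locally optimal among diagonal ROMs, and put $\Delta=H-\hat H$. Then, for all indices,*
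$$\int_Q\gamma_k\,\Delta\,b_\ell\,d\nu=0,\qquad \int_Q\beta_j\,c_\ell^*\Delta\,d\nu=0,\qquad \int_Q\alpha_i\,c_\ell^*(\partial_s\Delta)\,b_\ell\,d\nu=0, \tag{2.2}$$
*where $\Delta$ and $\partial_s\Delta$ are evaluated at $(-\overline{\lambda_\ell(q)},q)$.*

Conditions (2.2) say that $h-\hat h$ is orthogonal to the *tangent space* $\operatorname{ran}d\Phi(z,w)$. Let $\kappa(m)$ be the largest dimension of this space at order $m$. It is attained outside a proper analytic subset, so $\kappa(m)$ is the generic number of independent conditions in (2.2).

We use two facts from complex geometry. First, the ideal sheaf generated by any family of holomorphic sections of a line bundle is coherent, by the Noether property [GR84, Chapter 5]. The second is Hironaka's principalization theorem.

**Theorem 2.2** (see [BM97, Wło09]). *Let $\mathcal J\ne0$ be a coherent ideal sheaf on a connected complex manifold, and let $Z$ be a relatively compact connected open subset. There are a connected complex manifold $\tilde Z$ and a proper holomorphic map $\pi:\tilde Z\to Z$, biholomorphic over the complement of the zero set of $\mathcal J$, such that $\pi^*\mathcal J$ is locally generated by one monomial in suitable coordinates.*

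## 3 Existence and Parametric Interpolation

In this section we assume:

**(N)** No nontrivial linear combination of the $\alpha_i$ vanishes on a set of positive $\nu$-measure.

For example, (N) holds for linearly independent polynomials and absolutely continuous $\nu$.

A *block* with pole $\lambda$ is a function $P(t,q)e^{t\lambda(q)}$, where $P$ is a polynomial in $t$ with measurable coefficients. Its *degree* is the degree of $P$. By (N), distinct poles have distinct values for almost every $q$. Hence a decomposition into blocks with distinct poles is unique.

Residues may diverge when poles merge. The first lemma provides compactness nevertheless.

**Lemma 3.1.** *Let $\mathcal K$ be a Hilbert space. Let $\Phi(z,w)\in\mathcal K$ be a polynomial in $w\in\mathbb C^N$ whose coefficients are holomorphic near $z^0$. For every small open ball $U$ centered at $z^0$, there is a connected complex manifold $Y$, containing $U\times\mathbb C^N$ as the complement of a proper analytic subset, such that:*

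*(i) $\Phi$ and the inclusion $U\times\mathbb C^N\to U\times\mathbb P^N$ extend holomorphically to $Y$;*

*(ii) $\{y\in Y: z(y)\in U',\ \|\Phi(y)\|\le M\}$ is compact for all compact $U'\subset U$ and all $M$.*

*In particular, if $z_n\to z^0$ and the sequence $\Phi(z_n,w_n)$ is bounded, it has a norm-convergent subsequence.*

*Proof.* Let $k\ge1$ bound the degree in $w$, and homogenize:
$$F=\big(w_0^k\,\Phi(z,w/w_0),\ w_0^k\big)\in\mathcal K\oplus\mathbb C .$$
The sections $\varphi\circ F$, with $\varphi$ a continuous linear functional, generate a coherent ideal sheaf. Its zero set lies in $\{w_0=0\}$. Apply Theorem 2.2 with $Z=U\times\mathbb P^N$.

Locally on $\tilde Z$, every $\varphi\circ F\circ\pi$ is divisible by the generating monomial $f$. Comparing Taylor coefficients gives $F\circ\pi=f\cdot(F_1,F_2)$ with $(F_1,F_2)$ holomorphic. This pair has no zeros, since $f$ generates the pulled-back ideal. It is unique up to a nonvanishing holomorphic factor.

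Put $Y=\{F_2\neq0\}$ and $\Phi=F_1/F_2$, which gives (i). The set in (ii) is the closed subset $\{\|F_1\|\le M|F_2|\}$ of the compact set $\pi^{-1}(U'\times\mathbb P^N)$. ∎

Next we describe weak limits. Discarding escaping poles through their differential equation is a classical device for exponential sums; see [Bra86].

**Lemma 3.2.** *Assume (N), and let $f_n\in\mathcal D_r$ converge weakly in $\mathcal L$ to $f$. Pass to a subsequence along which each pole converges, or tends to infinity with a limiting direction. Let $\lambda_1,\dots,\lambda_p$ be the distinct finite limits. Let $m_\ell$ be the number of poles tending to $\lambda_\ell$, and let $f_{n,\ell}$ be the sum of the corresponding terms.*

*Then $f=\sum_\ell g_\ell$, where $g_\ell$ is a possibly zero block with pole $\lambda_\ell$ and degree less than $m_\ell$. Moreover:*

*(i) $f_{n,\ell}\to g_\ell$ in $\mathcal L_\varepsilon$ for every $\varepsilon>0$, and in $\mathcal L$ if $\lambda_\ell$ is stable.*

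*(ii) If a sum of some of the $g_\ell$ lies in $\mathcal L$, then it lies in $\mathcal M_m$, where $m$ is the sum of the corresponding $m_\ell$.*

*Proof.* Fix $\varepsilon>0$. We begin with two observations.

First, let $u_n$ be bounded in $\mathcal L_\varepsilon$ and be a sum of terms with the escaping poles $\lambda_{n,j}$. Let $\xi_j\neq0$ be their limiting directions. On $Q_\delta=\{q:\min_j|\xi_j(q)|\ge\delta\}$, the values $\lambda_{n,j}(q)$ tend to infinity uniformly, and
$$\prod_j\big(1-\lambda_{n,j}(q)^{-1}\partial_t\big)u_n=0 .$$
Test this against $\varphi(t)\psi(q)$, with $\varphi\in C_c^\infty(0,\infty)$ and $\psi$ bounded and supported in $Q_\delta$. Integration by parts gives $\iint u_n\varphi\psi\to0$. By (N), the sets $Q_\delta$ exhaust $Q$ up to a null set. Hence $u_n\to0$ weakly.

Second, let $u_n$ be bounded in $\mathcal L_\varepsilon$ and of the form (2.1), with $m_\ell$ poles that all tend to $\lambda_\ell$. By Lemma 3.1, a subsequence converges in norm. For almost every $q$, the limit is annihilated by $(\partial_t-\lambda_\ell(q))^{m_\ell}$. It is therefore a block of degree less than $m_\ell$.

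Now put $M_n=\max_\ell\|f_{n,\ell}\|_{\mathcal L_\varepsilon}$, and suppose $M_n\to\infty$ along a subsequence. Along a further subsequence, the $f_{n,\ell}/M_n$ converge to blocks that are not all zero. Since $f_n/M_n\to0$, the escaping part of $f_n/M_n$ converges to minus their sum. By the first observation, this sum is zero. That contradicts the uniqueness of block decompositions.

So $M_n$ is bounded, and the two observations give $f=\sum g_\ell$ along a subsequence. By uniqueness, the $g_\ell$ depend neither on that subsequence nor on $\varepsilon$. This proves convergence in $\mathcal L_\varepsilon$.

If $\lambda_\ell$ is stable, Lemma 3.1 also applies in $\mathcal L$. If $f_{n,\ell}$ were unbounded there, a normalized subsequence would have a nonzero limit in $\mathcal L$ and the limit zero in $\mathcal L_\varepsilon$. So it is bounded, hence precompact, hence convergent to $g_\ell$.

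For (ii), let $g$ be the sum in question. By (i), $e^{-\varepsilon t}g\in\mathcal M_m$. Let $\varepsilon\to0$. ∎

For $\hat h\in\mathcal M_r$, fix a sequence in $\mathcal D_r$ converging to it as in Lemma 3.2. The *poles* of $\hat h$ are the $\lambda_\ell$ with $g_\ell\neq0$, and the $m_\ell$ are their *multiplicities*. Every such pole is stable or marginal.

**Theorem 3.3.** *Assume (N), and let $h\in\mathcal L$ and $r\ge1$.*

*(a) The error attains its minimum on $\mathcal M_r$.*

*(b) Let $\hat h=\sum_\ell g_\ell$ be a local minimizer on $\mathcal M_r$ such that $h-\hat h$ is not orthogonal to $\mathcal D_1$. Then the multiplicities of its poles add up to $r$. For each stable pole $\lambda_\ell$, there are models in $\mathcal D_{m_\ell}$ converging to $g_\ell$ whose tangent spaces converge to a space $\mathcal T_\ell$ of dimension $\kappa(m_\ell)$. Every element of $\mathcal T_\ell$ has the form $\sum_{k<2m_\ell}(-t)^kP_k(q)e^{t\lambda_\ell(q)}$ and gives the condition*
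$$\sum_{k<2m_\ell}\int_Q\operatorname{tr}\Big(P_k(q)^*\,\partial_s^k(H-\hat H)\big(-\overline{\lambda_\ell(q)},q\big)\Big)\,d\nu(q)=0. \tag{3.1}$$

In the case excluded in (b), the error is orthogonal to the diagonal models of all orders. It is then orthogonal to all their tangent spaces and to all limits of these.

*Proof.* (a) A minimizing sequence in $\mathcal D_r$ has a weakly convergent subsequence. Its limit lies in $\mathcal M_r$ by Lemma 3.2(ii), and the norm is weakly lower semicontinuous.

(b) If $\hat h\in\mathcal M_{r-1}$, adding a small element of $\mathcal D_1$ lowers the error. Thus $\hat h\notin\mathcal M_{r-1}$, and Lemma 3.2(ii) shows that the multiplicities add up to $r$.

Fix a stable pole $\lambda$ with block $g$ and multiplicity $m$. Then $g\in\mathcal M_m$ and $\hat h-g\in\mathcal M_{r-m}$, so $g\notin\mathcal M_{m-1}$. Applying Lemma 3.2 to $g$ yields:
$$\text{if } f_n\in\mathcal D_m \text{ and } f_n\to g, \text{ then all poles of } f_n \text{ tend to } \lambda. \tag{3.2}$$

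*Step 1: quadratic growth.* Local optimality gives
$$2\operatorname{Re}\langle h-\hat h,f-g\rangle\le C\|f-g\|^2$$
with $C=1$ for all $f\in\mathcal M_m$ near $g$. By the Cauchy–Schwarz inequality, this holds on all of $\mathcal M_m$ with a larger $C$. Put $u=(h-\hat h)/(2C)$. Then
$$J(f):=\|f-g-u\|^2-\|u\|^2\ \ge\ \tfrac12\|f-g\|^2\qquad(f\in\mathcal M_m). \tag{3.3}$$

*Step 2: almost stationary generic models.* Apply Lemma 3.1 to (2.1), with a ball $U$ of stable pole tuples centered at $(\lambda,\dots,\lambda)$. By density, $\Phi(Y)\subset\mathcal M_m$. We regard $J$ as a smooth function on $Y$.

For small $\eta>0$, the open set $\{J<\eta\}$ is nonempty. By (3.2) and (3.3), its points in $U\times\mathbb C^N$ have $z$ in a fixed compact subset of $U$. By density, so do all its points. Hence it is relatively compact in $Y$.

Write $\kappa=\kappa(m)$, $D=\dim Y$, and $\omega=\mathrm i\,\partial\bar\partial J$. Let $\Omega$ be the pullback to $Y$ of a Kähler form on $U\times\mathbb P^N$. Let $Y^\circ\subset U\times\mathbb C^N$ be the set where $T=\operatorname{ran}d\Phi$ has dimension $\kappa$. It has full measure in $Y$.

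At a point of $Y^\circ$, choose an orthonormal basis $v_1,\dots,v_\kappa$ of $T$, and put $\zeta_k=\langle d\Phi,v_k\rangle$. These are independent $(1,0)$-forms, and
$$\omega=\mathrm i\sum_k\zeta_k\wedge\bar\zeta_k,\qquad \partial J=\sum_k\langle v_k,\Phi-g-u\rangle\,\zeta_k .$$
Hence $dV=\omega^\kappa\wedge\Omega^{D-\kappa}$ is a positive volume form on $Y^\circ$. With $P_T$ the orthogonal projection onto $T$,
$$\kappa\;\mathrm i\,\partial J\wedge\bar\partial J\wedge\omega^{\kappa-1}=\|P_T(\Phi-g-u)\|^2\,\omega^\kappa .$$

Let $\chi(s)=\exp(-1/(\eta-s))$ for $s<\eta$, and $\chi(s)=0$ otherwise. The form $\chi(J)\,\mathrm i\bar\partial J\wedge\omega^{\kappa-1}\wedge\Omega^{D-\kappa}$ is smooth and compactly supported. Since $\omega$ and $\Omega$ are closed, Stokes' theorem gives
$$\kappa\int_{Y^\circ}\chi(J)\,dV=\int_{Y^\circ}-\chi'(J)\,\|P_T(\Phi-g-u)\|^2\,dV .$$
We have $-\chi'\ge\chi/\eta^2$ on $[0,\eta)$. So some point of $Y^\circ$ satisfies
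$$J<\eta,\qquad \|P_T(\Phi-g-u)\|^2\le\kappa\eta^2 .$$

*Step 3: the limit.* Letting $\eta\to0$, we obtain $f_n\in\mathcal D_m$ with $f_n\to g$, whose tangent spaces $T_n$ have dimension $\kappa$ and satisfy $P_{T_n}u\to0$. Their poles tend to $\lambda$ by (3.2).

The map $d\Phi(z,w)(\dot z,\dot w)$ is polynomial in $(w,\dot z,\dot w)$. By Lemma 3.1, orthonormal bases of the $T_n$ converge in norm along a subsequence. The limits form an orthonormal basis of a space $\mathcal T$ of dimension $\kappa$, and $u\perp\mathcal T$.

The operator $\prod_j(\partial_t-\lambda_{n,j}(q))^2$ annihilates $T_n$. Thus $\mathcal T$ consists of blocks with pole $\lambda$ and degree less than $2m$. Carrying out the $t$-integration in $u\perp\mathcal T$ gives (3.1). ∎

So every stable pole carries a limit of the conditions (2.2), and none of them is lost. For scalar systems without parameters, this is Walsh's count of $2m$ conditions at an $m$-fold pole. The proof does not need $\mathcal M_r$ to be smooth at the minimizer. Related finite-dimensional results concern limits of tangent spaces [LT88] and nearest points on complex varieties [QML20].

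## 4 Non-diagonal Models and Imaginary Eigenvalues

This section does not use (N). Fix a subspace $\mathcal S\subset\mathbb C^{r\times r}$ that contains $I$, such as the diagonal matrices or all matrices. Let $P_{\mathcal S}$ be the orthogonal projection onto it. A ROM is *admissible* if all $\hat A_i\in\mathcal S$, the spectrum of every $\hat A(q)$ lies in the closed left half-plane, and $\hat h\in\mathcal L$.

Write $f=h-\hat h$. At each $q$ where $\hat A$ is Hurwitz, define
$$R=\int_0^\infty f(t)\hat B^*e^{t\hat A^*}dt,\qquad L=\int_0^\infty e^{t\hat A^*}\hat C^*f(t)\,dt,$$
$$M=-\int_0^\infty\!\!\int_0^\infty e^{t\hat A^*}\hat C^*f(t+\tau)\hat B^*e^{\tau\hat A^*}dt\,d\tau .$$
These are the tangential interpolation data of $\Delta=H-\hat H$ at the reflected poles. For diagonal $\hat A$, the columns of $R$ are $\Delta(-\bar\lambda_\ell)b_\ell$ and the rows of $L$ are $c_\ell^*\Delta(-\bar\lambda_\ell)$. In that case $M$ is the Loewner matrix, with diagonal entries $c_\ell^*\partial_s\Delta(-\bar\lambda_\ell)b_\ell$.

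Let $\Gamma$ be the compact set of pairs $(\omega,q)\in\mathbb R\times Q$ such that $\mathrm i\omega$ is an eigenvalue of $\hat A(q)$. Let $\Pi(\omega,q)$ be the corresponding spectral projector.

**Theorem 4.1.** *Let $h\in\mathcal L$, and let the matrices of an admissible ROM locally minimize the error among admissible ROMs. If $\Gamma\neq\emptyset$, assume that the FOM is exponentially stable, that $\hat A(q)$ is Hurwitz for $\nu$-almost every $q$, and that all imaginary eigenvalues are algebraically simple. Then there are finitely many $(\omega_n,q_n)\in\Gamma$ and $\mu_n\ge0$ such that, for all $i,j,k$,*
$$\int_Q\gamma_kR\,d\nu=0,\qquad\int_Q\beta_jL\,d\nu=0,$$
$$\int_Q\alpha_i\,P_{\mathcal S}M\,d\nu=-\sum_n\mu_n\,\alpha_i(q_n)\,P_{\mathcal S}\big(\Pi(\omega_n,q_n)^*\big).$$
*All three integrals converge absolutely.*

*Proof.* Take a direction $Z=(\dot A_i,\dot B_j,\dot C_k)$ with $\dot A_i\in\mathcal S$. Let $J_\varepsilon(q)$ be the squared $\mathcal H_2$ error at $q$ after adding $\varepsilon Z$ to the matrices. Where $\hat A(q)$ is Hurwitz, Duhamel's formula gives its derivative at $\varepsilon=0$:
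$$D_Z(q)=2\operatorname{Re}\operatorname{tr}\big(\dot A(q)^*M\big)-2\operatorname{Re}\operatorname{tr}\big(\dot B(q)^*L\big)-2\operatorname{Re}\operatorname{tr}\big(\dot C(q)^*R\big).$$

Put $\varrho_{\omega,q}(Z)=\operatorname{Re}\operatorname{tr}(\Pi(\omega,q)\dot A(q))$. This is continuous on $\Gamma$ because the eigenvalues are simple. Call $Z$ *stabilizing* if $\varrho_{\omega,q}(Z)<0$ on $\Gamma$. Such directions form an open cone. It contains the shift $\dot A(q)=-I$, on which every $\varrho_{\omega,q}$ equals $-1$.

We claim that for stabilizing $Z$ and small $\varepsilon>0$, the perturbed ROM is uniformly stable and
$$(J_\varepsilon-J_0)/\varepsilon\le\psi\quad\text{almost everywhere, for a fixed }\psi\in L^1(\nu). \tag{4.1}$$
By compactness, it suffices to prove this near each $q_0\in Q$.

For matrices near $(\hat A,\hat B,\hat C)(q_0)$, the impulse response is $\sum_k\phi_ke^{t\lambda_k}+u$. Here the $\lambda_k$ continue the imaginary eigenvalues of $\hat A(q_0)$, if there are any, and $u$ decays at a fixed exponential rate. All of $\phi_k,\lambda_k,u$ depend holomorphically on the matrices. When all $a_k=-\operatorname{Re}\lambda_k$ are positive, the squared error is
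$$\sum_k\frac{\|\phi_k\|_F^2}{2a_k}+\Big[\|h-u\|_{L^2}^2-2\operatorname{Re}\sum_k\langle h-u,\phi_ke^{t\lambda_k}\rangle_{L^2}-\sum_{k\ne l}\frac{\operatorname{tr}(\phi_l^*\phi_k)}{\lambda_k+\bar\lambda_l}\Big].$$
The denominators in the bracket stay away from zero. So the bracket is Lipschitz in the matrices, with the integrable constant $C(1+\|e^{\delta t}h(\cdot,q)\|_{L^2})$. If $\Gamma=\emptyset$, one may take $\delta=0$.

The derivative of a simple eigenvalue is $\operatorname{tr}(\Pi\dot A)$. Hence $a_k(\varepsilon)\ge a_k(0)+c\varepsilon>0$ near $q_0$, with $c>0$, which proves stability. By the Cauchy–Schwarz inequality,
$$\frac{\|\phi_k(\varepsilon)\|_F^2}{a_k(\varepsilon)}\le\frac{(\|\phi_k(0)\|_F+C\varepsilon)^2}{a_k(0)+c\varepsilon}\le\frac{\|\phi_k(0)\|_F^2}{a_k(0)}+\frac{C^2}{c}\,\varepsilon .$$
This proves (4.1).

Optimality and the reverse Fatou lemma now give $\int D_Z\,d\nu\ge0$ for stabilizing $Z$. Since $D_Z\le\psi$, the function $D_Z$ is integrable. Stabilizing directions span all directions, so $D_Z$ is integrable for every $Z$. This is the asserted absolute convergence.

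The linear functional $\Lambda(Z)=\int D_Z\,d\nu$ is nonnegative whenever all $\varrho_{\omega,q}(Z)\le0$, as one sees by adding a small shift. The $\varrho_{\omega,q}$ form a compact set whose convex hull misses $0$, so they generate a closed convex cone. By separation, $-\Lambda$ lies in that cone. Thus $\Lambda=-2\sum_n\mu_n\varrho_{\omega_n,q_n}$ with $\mu_n\geq0$. Comparing the coefficients of $\dot A_i,\dot B_j,\dot C_k$ finishes the proof. ∎

For $\Gamma=\emptyset$ the statement is known. Diagonal $\mathcal S$ gives Theorem 2.1, and $\mathcal S=\mathbb C^{r\times r}$ gives the conditions of [HMMS22] in interpolatory form. The new case is $\Gamma\ne\emptyset$, where the error can be infinite arbitrarily close to the minimizer. Multipliers built from spectral projectors are familiar from spectral abscissa optimization [BO01].

## 5 Parameters in Dynamics

From now on, $Q$ is compact and convex with nonempty interior, and $\nu$ has a Lebesgue density bounded above and away from zero. The matrix $\hat A(q)$ is affine, and $\hat B,\hat C$ are constant. No structure is imposed on the FOM.

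Fix affinely independent points $v_0,\dots,v_d$, and let $\alpha_0,\dots,\alpha_d$ be the associated barycentric coordinates. Then (N) holds, and a pole is the vector of its values at the $v_i$. Put
$$x=t\,\alpha(q)\in\mathbb R^{d+1},\qquad\text{so that}\qquad t=x_0+\dots+x_d,\qquad t\lambda(q)=\lambda\cdot x .$$
For $t>0$ and $q\in\operatorname{int}Q$, the point $x$ ranges over an open convex cone $K$. On $K$, the measure $dt\,d\nu$ is comparable to $t^{-d}dx$.

For $\sigma\in\mathbb C^{d+1}$ with $\operatorname{Re}\sigma(q)>0$ on $Q$, define the holomorphic function
$$G(\sigma)=\int_QH(\sigma(q),q)\,d\nu(q)=\iint h\,e^{-\sigma\cdot x}\,dt\,d\nu, \tag{5.1}$$
and define $\hat G$ from $\hat H$ in the same way. For $Q=[v_0,v_1]$, Lebesgue measure, and a diagonal affine FOM, these are the modified functions of [MBG24, Section 5].

If $G$ vanishes at all real $\sigma$ in its domain, it vanishes identically. Fourier uniqueness on $\sigma\in(1,\dots,1)+\mathrm i\mathbb R^{d+1}$ then gives $h=0$. Hence
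$$\text{the functions } cb^*e^{\lambda\cdot x} \text{ with real stable }\lambda\text{ span a dense subspace of }\mathcal L. \tag{5.2}$$

The next lemma shows that the elements of $\mathcal M_r$ are ROMs of the prescribed form. The realization on a space of derivatives is standard in multivariate Prony theory; see [Mou18].

**Lemma 5.1.** *Let $f\in\mathcal M_r$ have the poles $\lambda_\ell$.*

*(i) We have $f=\sum_\ell P_\ell(x)e^{\lambda_\ell\cdot x}$ with matrix polynomials $P_\ell$. It is the impulse response of a ROM of order at most $r$ with commuting $\hat A_0,\dots,\hat A_d$. The eigenvalues of $\hat A(q)$ are the numbers $\lambda_\ell(q)$.*

*(ii) If $k\in\{0,1\}$ and $t^{k/2}f\in\mathcal L$, then $\int_Q|\operatorname{Re}\lambda_\ell(q)|^{-k-1}dq<\infty$ for every $\ell$.*

*Proof.* (i) Convergence in $\mathcal L_\varepsilon$ implies convergence as distributions on $K$. Each $f_{n,\ell}$ in Lemma 3.2 is annihilated by $\prod_j(\partial_i-\lambda_{n,j}(v_i))$, where the product runs over its poles. So $(\partial_i-\lambda_\ell(v_i))^{m_\ell}g_\ell=0$ for every $i$. Since $K$ is connected, $g_\ell e^{-\lambda_\ell\cdot x}$ is a polynomial. We use this formula to extend $f$ to all $x$.

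Let $W$ be the span of the columns of $f$ and of all its partial derivatives. For elements of $\mathcal D_r$, this space has dimension at most $r$. Linear dependence persists under distributional limits, so $\dim W\le r$.

Let $\hat A_i=\partial_i|_W$, let $\hat Bb=fb$ for $b\in\mathbb C^{n_{\rm i}}$, and let $\hat C$ be evaluation at $0$. Taylor's formula gives $\hat C\exp(\sum_ix_i\hat A_i)\hat B=f(x)$. Applying suitable differential operators to $f$ shows that $W$ contains $c_\ell e^{\lambda_\ell\cdot x}$ with $c_\ell\ne0$, for each $\ell$. No other exponents occur in $W$, which identifies the eigenvalues.

(ii) For $y\in K$ we have $K+y\subset K$. On $K\cap\{t\ge1\}$, the quantities $t(x)$ and $t(x+y)$ are comparable. So $f(\cdot+y)$ is square integrable on that set against $t^{k-d}dx$.

By analyticity in $y$, the columns of these translates span $W$. Hence $e^{\lambda_\ell\cdot x}$ has the same integrability:
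$$\int_Q\int_1^\infty t^ke^{2t\operatorname{Re}\lambda_\ell(q)}\,dt\,dq<\infty .$$
The inner integral is at least a positive constant times $|\operatorname{Re}\lambda_\ell(q)|^{-k-1}$. ∎

Stability of optimal models turns out to be decided by the following property of $Q$.

**(S)** $\int_Qa(q)^{-2}\,dq=\infty$ for every real affine function $a$ with $\min_Qa=0$.

**Lemma 5.2.** *Condition (S) holds for every $Q$ if $d\le2$, and for ellipsoids if $d=3$. It fails for every polytope if $d\ge3$, and for every $Q$ if $d\ge4$.*

*Proof.* If $a(v)=0$ with $v\in Q$, then $a(q)\le C|q-v|$, and $Q$ contains a $d$-simplex with vertex $v$. The integral of $|q-v|^{-2}$ over that simplex diverges for $d\le2$.

At a vertex $v$ of a polytope, one can choose $a$ with $a(v)=0$ and $a(q)\ge c|q-v|$ on $Q$. The integral then converges for $d\ge3$.

On a ball, $a$ is a multiple of the distance $s$ to a tangent plane. For $a\neq0$, the integral behaves like $\int_0^1s^{(d-1)/2-2}ds$, which is finite exactly when $d\ge4$. Affine invariance covers ellipsoids. Finally, every $Q$ lies in a ball whose boundary it touches, so (S) fails for $d\geq4$. ∎

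We can now state the main result.

**Theorem 5.3.** *In the setting of this section, let $h\in\mathcal L$ and $r\geq1$. If $d\ge2$, assume also that $t^{1/2}h\in\mathcal L$, which holds for every exponentially stable FOM. Then a global minimizer on $\mathcal M_r$ exists, and every local minimizer $\hat h\ne h$ has the following properties.*

*(a) If (S) holds, all poles are stable, so $\hat h$ is realized by a uniformly stable ROM.*

*(b) The multiplicities add up to $r$. At a stable pole $\lambda$ of multiplicity $m$, there is a space $\mathcal P$ of matrix polynomials of degree less than $2m$, closed under differentiation and of dimension $m(n_{\rm i}+n_{\rm o}+d)$, such that*
$$\sum_\tau\operatorname{tr}\Big(P_\tau^*\,(-\partial)^\tau(G-\hat G)(-\bar\lambda)\Big)=0\qquad\text{for all }\sum_\tau P_\tau x^\tau\in\mathcal P. \tag{5.3}$$

*(c) At a stable or marginal pole $\lambda$ of multiplicity one, the block is $cb^*e^{\lambda\cdot x}$. There are $\mu\ge0$ and $v\in Q$ with $\mu\operatorname{Re}\lambda(v)=0$ such that, at $\sigma=-\bar\lambda$,*
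$$Gb=\hat Gb,\qquad c^*G=c^*\hat G,\qquad c^*\frac{\partial G}{\partial\sigma_i}b=c^*\frac{\partial\hat G}{\partial\sigma_i}b-\mu\,\alpha_i(v)\quad(0\le i\le d). \tag{5.4}$$
*At a marginal pole, these values are defined by the double integral in (5.1) and its differentiated versions, which converge absolutely.*

*In particular, under (S) the ROM satisfies $r(n_{\rm i}+n_{\rm o}+d)$ independent Hermite conditions at its reflected poles.*

*Proof.* Existence is Theorem 3.3(a).

(a) If $d=1$, a marginal pole has $\int_Q|\operatorname{Re}\lambda|^{-1}dq=\infty$. Lemma 5.1(ii) with $k=0$ excludes this.

Let $d\ge2$, and put $p=1-e^{-\varepsilon t}$. With $|\cdot|$ the Frobenius norm, we have pointwise
$$|h-e^{-\varepsilon t}\hat h|^2-|h-\hat h|^2=2p\operatorname{Re}\operatorname{tr}(\hat h^*h)-p(2-p)|\hat h|^2\le p|h|^2-p(1-p)|\hat h|^2 .$$
For small $\varepsilon$, the left side has a nonnegative integral by optimality. Divide by $\varepsilon$, use $p\le\varepsilon t$, and apply Fatou's lemma. This gives, whether or not (S) holds,
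$$\|t^{1/2}\hat h\|\le\|t^{1/2}h\|. \tag{5.5}$$
By Lemma 5.1(ii), every pole satisfies
$$\int_Q|\operatorname{Re}\lambda(q)|^{-2}\,dq<\infty. \tag{5.6}$$
Under (S), no marginal pole does.

(b) By (5.2), $h-\hat h$ is not orthogonal to $\mathcal D_1$, so Theorem 3.3(b) applies. At a nonzero term $cb^*e^{\lambda\cdot x}$, the tangent space consists of the functions
$$\dot g=\big(\dot c\,b^*+c\,\dot b^*+(\dot\lambda\cdot x)\,cb^*\big)e^{\lambda\cdot x}. \tag{5.7}$$
It has dimension $(n_{\rm i}+n_{\rm o}-1)+(d+1)$ and is invariant under each $\partial_i$. These spaces are independent for distinct poles, so $\kappa(m)=m(n_{\rm i}+n_{\rm o}+d)$.

As in Lemma 5.1, the limit space $\mathcal T$ is annihilated by each $(\partial_i-\lambda(v_i))^{2m}$. Thus $\mathcal T=\mathcal Pe^{\lambda\cdot x}$ for a space $\mathcal P$ of polynomials. Their total degree equals their degree in $t$, which is less than $2m$. Invariance under $\partial_i$ passes to the limit because linear dependence does. Differentiating (5.1) turns $h-\hat h\perp\mathcal T$ into (5.3).

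(c) The block $g$ is a limit of single terms, so $g=cb^*e^{\lambda\cdot x}$. By Lemma 5.1(ii), $g\in\mathcal L$, and by Lemma 3.2(ii), $\hat h-g\in\mathcal M_{r-1}$. Hence we may replace $g$ by any element of $\mathcal D_1$ and remain in $\mathcal M_r$. If $\lambda$ is stable, differentiation shows that $h-\hat h$ is orthogonal to all functions (5.7). This is (5.4) with $\mu=0$.

Let $\lambda$ be marginal, so that $d\geq2$. Put $a=-\operatorname{Re}\lambda$ and $F=\{q\in Q:a(q)=0\}$. By (5.5) and (5.6),
$$(1+t)^{1/2}h,\ (1+t)^{1/2}\hat h\in\mathcal L,\qquad \iint(1+t)e^{-ta}\,dt\,d\nu<\infty. \tag{5.8}$$
With the Cauchy–Schwarz inequality, this gives the absolute convergence.

Take $(\dot b,\dot c,\dot\lambda)$ with $\operatorname{Re}\dot\lambda<0$ on $F$, and let $g_\varepsilon$ be the term perturbed by $\varepsilon$ times this direction. For small $\varepsilon>0$, its pole is stable and has real part at most $-a/2$ on $Q$. Therefore
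$$|g_\varepsilon-g|\le C\min\{1,\varepsilon(1+t)\}\,e^{-ta/2}.$$
By (5.8) and dominated convergence,
$$\|g_\varepsilon-g\|^2/\varepsilon\to0,\qquad\langle h-\hat h,g_\varepsilon-g\rangle/\varepsilon\to\langle h-\hat h,\dot g\rangle .$$

Write $\mathcal E=G-\hat G$ and $y_i=-c^*\partial_i\mathcal E(-\bar\lambda)b$. Optimality gives
$$\operatorname{Re}\Big(\dot c^*\mathcal E(-\bar\lambda)b+c^*\mathcal E(-\bar\lambda)\dot b+\overline{\dot\lambda}\cdot y\Big)\le0 .$$
Since $\dot b$, $\dot c$, and $\operatorname{Im}\dot\lambda$ are arbitrary, the first two identities in (5.4) hold and $y$ is real. By separation, $y$ lies in the closed convex cone generated by $\alpha(F)$. The set $\alpha(F)$ is compact and convex and misses $0$. Hence $y=\mu\alpha(v)$ with $\mu\ge0$ and $v\in F$. ∎

For $d=1$, the identities (5.4) have $\mu=0$ and are the four conditions of [MBG24, Theorem 5.1]. They now hold for every FOM of finite norm. Existence and stability have become conclusions, and merged poles are covered by (5.3).

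## 6 Examples

Both examples use the setting of Section 5, with $n_{\rm i}=n_{\rm o}=1$ and a real, diagonal, uniformly stable FOM.

### 6.1 Coalescing Poles

Take the parameter-independent FOM
$$H(s,q)=\frac1{(s+1)^2-\varepsilon^2}+\sum_{k=2}^5\frac{c_k}{s+k}.$$
Choose the $c_k$ so that $H-(s+1)^{-2}$ vanishes to fourth order at $s=1$. This is a scaled Vandermonde system, and its solution satisfies $c_k=O(\varepsilon^2)$.

Near $(s+1)^{-2}$, the rational functions in $\mathcal H_2$ of degree at most two form a smooth submanifold. Its tangent space is spanned by $(s+1)^{-j}$ for $1\le j\le4$; see, e.g., [LKD26, Section 2]. The error is normal to this space and has size $O(\varepsilon^2)$. So for small $\varepsilon>0$, the unique best approximation of degree at most two is $(s+1)^{-2}$, at every $q$.

Therefore $te^{-t}$ is the only global minimizer on $\mathcal M_2$. It does not belong to $\mathcal D_2$. No globally optimal diagonal ROM of order two exists, even in the setting of [MBG24, Theorem 5.1].

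### 6.2 Marginal Poles

Condition (S) is also necessary in Theorem 5.3(a).

**Theorem 6.1.** *Suppose (S) fails, and let $r\ge1$. There is a real, diagonal, uniformly stable scalar FOM $h$, with affine dynamics and constant input and output matrices, whose global minimizer on $\mathcal M_r$ is unique and has $r$ distinct poles. One of these poles is marginal and has $\mu>0$ in (5.4).*

*If $Q$ is a polytope, then $h$ and some $\eta>0$ can be chosen with the following further property. Whenever $\|(1+t)^{1/2}(h'-h)\|<\eta$, every model in $\mathcal M_r$ whose error for $h'$ is within $\eta$ of the optimum has $r$ distinct poles. At one of them, it violates (5.4) with $\mu=0$.*

*Proof.* Choose an affine $a$ and $v\in Q$ with $\min_Qa=a(v)=0$ and $\int_Qa^{-2}<\infty$. For a polytope, choose them with $a(q)\ge c_0|q-v|$, as in Lemma 5.2.

Put $\lambda_1=-a$ and $\lambda_\ell\equiv-\ell$ for $2\le\ell\le r$. For $\theta=(\psi_\ell,\delta_\ell)_{\ell=1}^r\in(\mathbb C\times\mathbb C^{d+1})^r$, define
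$$g_\theta=\sum_\ell e^{\psi_\ell+(\lambda_\ell+\delta_\ell)\cdot x},\qquad \dot g_\theta=\sum_\ell(\psi_\ell+\delta_\ell\cdot x)\,e^{\lambda_\ell\cdot x}.$$
Both $(1+t)^{1/2}g_0$ and $(1+t)^{-1/2}\dot g_\theta$ lie in $\mathcal L$. Damping shows that $g_0\in\mathcal M_r$. Let $\chi_T$ be the indicator of $\{t\le T\}$. We look for $h$ of the form $\chi_Tg_0+u$.

*Step 1: a local estimate.* The partial derivatives of $g_\theta$ at $\theta=0$ are linearly independent on $\{t\le1\}$. So there are $\rho,c>0$ such that, for $|\theta|\le\rho$ and $T\geq1$, we have $\max_Q|\delta_\ell|\le1/4$ for all $\ell$ and
$$\|\chi_T(g_\theta-g_0)\|^2\ge3c|\theta|^2 .$$

Next consider the tail $N_T(\theta)=\|(1-\chi_T)g_\theta\|^2$, and expand the square. The squared modulus of the first summand is pointwise convex in $\theta$, so it lies above its linearization at $0$. All other terms, and their first two derivatives in $\theta$, are bounded by $C(1+t)^2e^{-3t/2}$. Hence, for large $T$,
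$$N_T(\theta)-N_T(0)\ge2\operatorname{Re}\langle(1-\chi_T)g_0,\dot g_\theta\rangle-c|\theta|^2 .$$

Finally, $|g_\theta-g_0-\dot g_\theta|\le C|\theta|^2(1+t)^2e^{t/4}$. If $\|e^tu\|$ is below a threshold independent of $T$, then
$$2|\langle u,g_\theta-g_0-\dot g_\theta\rangle|\le c|\theta|^2 .$$

Insert these three estimates into the identity
$$\|h-g_\theta\|^2-\|h-g_0\|^2=\|\chi_T(g_\theta-g_0)\|^2+N_T(\theta)-N_T(0)-2\operatorname{Re}\langle u,g_\theta-g_0\rangle .$$
For $|\theta|\le\rho$, we obtain
$$\|h-g_\theta\|^2-\|h-g_0\|^2\ge c|\theta|^2-2\operatorname{Re}\langle h-g_0,\dot g_\theta\rangle. \tag{6.1}$$

*Step 2: choice of the FOM.* With $\mu=1/T$, we require
$$\langle h-g_0,\dot g_\theta\rangle=\mu\,\overline{\delta_1(v)}\qquad\text{for all }\theta. \tag{6.2}$$
Let $X$ be the space of real functions with norm $\|e^tu\|$. Condition (6.2) prescribes the values at $u$ of $r(d+2)$ independent continuous real functionals on $X$. The functionals do not depend on $T$, and the prescribed values tend to zero as $T\to\infty$. So there are solutions $u$ that tend to zero in $X$.

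By (5.2), the real combinations of the functions $e^{\lambda\cdot x}$, with $\lambda$ real and $\lambda<-1$ on $Q$, are dense in $X$. A dense subspace meets a closed affine subspace of finite codimension in a dense subset. We can therefore take $h$ to be such a combination, while keeping (6.2) and $\|e^tu\|\to0$.

This $h$ is a FOM of the required kind, and $\|h-g_0\|\to0$ as $T\to\infty$.

*Step 3: global optimality.* Suppose $f_n\in\mathcal D_r$ tends to $g_0$. By Lemma 3.2, exactly one pole tends to each $\lambda_\ell$, and its residue tends to $1$. So there is $\rho'>0$ such that every $f\in\mathcal D_r$ with $\|f-g_0\|<\rho'$ equals some $g_\theta$ with
$$|\theta|\le\rho,\qquad\operatorname{Re}\delta_1(v)\le0 .$$
The second inequality comes from stability at $v$. This set of $\theta$ is compact, so the same description holds for $f\in\mathcal M_r$. For these $\theta$, (6.1) and (6.2) give
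$$\|h-g_\theta\|^2\ge\|h-g_0\|^2+c|\theta|^2. \tag{6.3}$$

Fix $T$ so large that also $\|h-g_0\|<\rho'/4$. Every model with error at most $2\|h-g_0\|$ lies within $\rho'$ of $g_0$. Hence $g_0$ is the unique global minimizer. Its first pole is marginal, and (6.2) is (5.4) with $\mu=1/T$.

*Step 4: polytopes.* Take $\rho$ small enough at the outset. Then $\operatorname{Re}\delta_1(v)\le0$ implies $\operatorname{Re}\delta_1(q)\le C\rho|q-v|\le a(q)/2$, and so $|e^{(\lambda_1+\delta_1)\cdot x}|\le e^{-ta/2}$.

Let $h'$ be as in the statement, and let $f$ have error for $h'$ within $\eta$ of the optimum. Then $\|h-f\|\le\|h-g_0\|+3\eta$. For small $\eta$, Step 3 gives $f=g_\theta$, and (6.3) shows that $\theta\to0$ uniformly as $\eta\to0$. In particular, the $r$ poles are distinct.

By dominated convergence and the Cauchy–Schwarz inequality,
$$\big\langle h'-g_\theta,\;t\,e^{(\lambda_1+\delta_1)\cdot x}\big\rangle\ \longrightarrow\ \big\langle h-g_0,\;t\,e^{\lambda_1\cdot x}\big\rangle=\mu>0 .$$
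The left side is $-\sum_i\partial_i(G-\hat G)$ for the pair $(h',f)$, evaluated at the first reflected pole. It is nonzero for small $\eta$, so a Hermite condition fails. ∎

On a box with three or more parameters, there is thus an open set of FOMs for which no model satisfying the uncorrected Hermite conditions comes within $\eta$ of the optimal error.

## 7 Conclusions

Under (N), the $\mathcal H_2\otimes\mathcal L_2$ problem has a solution in the closure of the diagonal ROMs, and merging stable poles cost no interpolation conditions. For affine dynamics with constant input and output matrices on a convex body, optimal models of all exponentially stable FOMs are uniformly stable exactly when (S) holds. Otherwise the Hermite conditions can require the multiplier in (5.4).

The existence result, Theorem 5.3(a), and Theorem 6.1 also hold when $\mathcal M_r$ is restricted to its real-valued elements. Indeed, the real functions form a weakly closed set that is invariant under damping, and the minimizer in Theorem 6.1 is real. The count of conditions at merged poles uses complex perturbations, and we do not claim it for that restricted problem. We also leave open the conditions at multiple marginal poles and the existence of minimizers among all non-diagonal ROMs.
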